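\documentclass[11pt]{article}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mby}{\mathbf{y}}
\newcommand{\mbI}{\mathbf{I}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{On Label-Optimized $k$-Submodular Functions:\\ Optimal Welfare Is Polynomially Far from Submodular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing a $k$-submodular function under a support constraint means maximizing an ordinary set function, namely the value of the best labeling of a set. We ask how well this label-optimized function can be approximated pointwise by a submodular function. For monotone objectives, the worst-case factor is exactly $k$ for every $k\ge 2$, and the same holds without monotonicity for $k\geq 3$. On $n$ elements, the monotone factor is $\min\{n,k\}^{\Theta(1)}$, and it is $\Omega(k^{1-\varepsilon})$ already when $n$ is polynomial in $k$. All lower bounds hold for the optimal welfare of $k$ bidders with coverage valuations. It follows that gross substitutes valuations cannot approximate coverage valuations within a factor $o(n^{0.01})$. This improves the $\Omega(\log n/\log\log n)$ bound of Dobzinski, Feige, Feldman and Paes Leme, who asked whether their bound is tight. The proofs combine a symmetry argument with a concave relaxation that behaves multiplicatively under tensor products.
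\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Here are three planning tasks with a common structure:
1) choosing sites for sensors, where each chosen site receives one of $k$ sensor types~\citep{OY15},
2) recruiting users of a social network, where each recruit promotes one of $k$ topics~\citep{OY15},
and 3) choosing goods to stock, where each stocked good is sold to one of $k$ bidders with submodular valuations~\citep{LLN06}.
In each task the budget restricts which elements are chosen, and their labels are free. A set of elements is therefore worth as much as its best labeling.

Formally, let $k\geq 2$ and $f\colon\{0,\ldots,k\}^n\to\R_{\geq0}$, where label $0$ means ``not chosen''. For an index vector $\mbI\in[k]^n$, the \emph{reduced function} $f_\mbI(S)$ is the value of $f$ when each $e\in S$ has label $\mbI_e$ and the other elements have label $0$. The function $f$ is \emph{$k$-submodular} if and only if every $f_\mbI$ is submodular and the marginal values of two different labels of an unchosen element always have a nonnegative sum~\citep[Theorem~7]{WZ16}. It is \emph{monotone} if all marginal values are nonnegative. Its \emph{label-optimized function} is
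\[
g(S)=\max_{\mbI\in[k]^n}f_\mbI(S),\qquad S\subseteq[n].
\]

Huang, Wang and Zhou~\citep{HWZ} study the maximization of $f$ under constraints on the support, such as matroids and knapsacks. They optimize a multilinear extension of $f$, sample $\mbI$ from the fractional solution, and round the submodular function $f_\mbI$ with existing tools. Their ratios do not depend on $k$. For these constraints, then, $g$ behaves like a submodular function up to a constant factor. This suggests a structural explanation:
\begin{center}
\emph{Is the label-optimized function always within a constant factor of a submodular function?}
\end{center}
It is known that $g$ need not be exactly submodular~\citep{LLN06}, and that averaging over uniformly random labels loses at most a factor $k$ when $f$ is monotone or $k\ge3$ (see~\citep{WZ16} and Lemma~\ref{lmm:upper}). To our knowledge, the range between these two facts has not been studied.

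\begin{table}[t]
\renewcommand\arraystretch{1.4}
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Approximation problem & Upper bound & Prior lower bound & Our lower bound\\
\hline
$g$ by submodular, monotone $f$, fixed $k\geq2$ & $k$ & $1+\Omega(1)$~\citep{LLN06} & $\mathbf{k}$\\
\hline
$g$ by submodular, general $f$, fixed $k\geq3$ & $k$~\citep{WZ16} & $1+\Omega(1)$~\citep{LLN06} & $\mathbf{k}$\\
\hline
$g$ by submodular, monotone $f$, any $k$ & $\sqrt n$~\citep{GHIM09,BDFKNR12} & $1+\Omega(1)$~\citep{LLN06} & $\mathbf{\Omega(n^{0.01})}$\\
\hline
Coverage by gross substitutes & $\tilde O(\sqrt n)$~\citep{DFFP} & $\Omega\big(\frac{\log n}{\log\log n}\big)$~\citep{DFFP} & $\mathbf{\Omega(n^{0.01})}$\\
\hline
\end{tabular}
\caption{Worst-case factors of pointwise approximation. The first two rows are suprema over $n$.}
\label{table:results}
\end{table}

\subsection{Our contributions}

The answer is no, even if the approximating function may be non-monotone and arbitrarily hard to compute. We call the best factor within which a submodular function approximates $g$ the \emph{distortion} of $g$ (Definition~\ref{def:dist}). Table~\ref{table:results} lists the results. We begin with a fixed number of labels.

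\begin{theorem}[\textbf{Informal, see Theorem~\ref{the:fixed}}]
The worst-case distortion is exactly $k$ for monotone $k$-submodular functions with $k\geq2$, and for all nonnegative $k$-submodular functions with $k\geq3$.
\end{theorem}

In the worst case, no submodular approximation improves on labeling the elements at random. The ground sets in this theorem are very large, which leaves room for a bound such as $O(\log n)$. The second result excludes this.

\begin{theorem}[\textbf{Informal, see Theorem~\ref{the:growing}}]
For monotone $k$-submodular functions on $n$ elements, the worst-case distortion is $\min\{n,k\}^{\Theta(1)}$. It is $\Omega(k^{1-\varepsilon})$ for some $n$ polynomial in $k$, and $\Theta(k)$ for some $n$ quasi-polynomial in $k$.
\end{theorem}

All our examples are auctions with coverage valuations, and $g(S)$ is the optimal welfare from the goods in $S$. For gross substitutes valuations, the optimal welfare is always submodular~\citep{LLN06,Mur96}. Hence some coverage valuations are polynomially far from all gross substitutes valuations (Corollary~\ref{cor:gs}). Dobzinski, Feige, Feldman and Paes Leme~\citep{DFFP} proved a gap of $\Omega(\log n/\log\log n)$ and left open whether it is tight, for submodular valuations and for coverage valuations. It is tight for neither.

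\subsection{Technical overview}

\paragraph{Lower bounds for maxima of additive functions.}
The standard example far from submodularity is $c(W)=\max_j|W\cap R_j|$, where $R_1,\ldots,R_k$ are the rows of a $k\times r$ grid~\citep{BDFKNR12}. It equals $r$ on a row and $1$ on a transversal. A monotone submodular function $\mu$ with $0\le\mu\leq c$ has average value at most about $r/k$ on the rows, when $r\gg k$.

\paragraph{Challenges for label-optimized functions.}
\begin{enumerate}
\item In $c$, all elements must agree on one row, whereas in $g$ each element has its own label. This makes $g$ much more regular. For monotone $f$, greedy labeling in any order~\citep{WZ16} gives one $\mbI$ with $f_\mbI\geq g/2$ on all prefixes of that order. So no chain of sets can witness a distortion above $2$.
\item A small violation of submodularity cannot be amplified by a naive product. A labeling of a product instance need not be a product of labelings, and it may be worth much more.
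\end{enumerate}

\paragraph{Technical idea: Residual values and a multiplicative relaxation.}
For the first challenge, we place $c$ in the marginal values of $g$. An element is a filling of the grid with symbols. Among many elements that differ exactly on the positions $W$, each one adds about $c(W)$ to $g$. For any submodular $h\le g$, we show that the corresponding marginal value of $h$ is almost submodular \emph{as a function of $W$} (Lemma~\ref{lmm:cross}). The standard example then applies. The proof conditions on copies of a set until one more copy carries little information. This step adapts the conditioning argument of correlation rounding~\citep{RT12}, and it plays the role of the copy step of Zhang and Yeung~\citep{ZY98}.

For the second challenge, we use objectives that are sums of $p$-th powers of loads, with $0<p<1$. Allowing fractional labels gives an upper bound $G\geq g$. On product sets, $g$ is supermultiplicative and $G$ is submultiplicative (Lemma~\ref{lmm:product}), much like the independence number and the Lov\'asz theta function~\citep{Lov79}. Any violation that survives the passage from $g$ to $G$ therefore grows exponentially under tensor powers.

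\subsection{Other related works}

Pointwise approximation between classes of set functions is studied in~\citep{GHIM09,BDFKNR12,DDSSS13,DFFP}. A different way to remove the labels is to extend $f$ to a submodular function on $[n]\times[k]$. Such an extension cannot always be nonnegative~\citep{SGB12} or monotone~\citep[Appendix~B]{CGSS26}. That obstruction plays no part here, since each of our examples extends to a coverage function on $[n]\times[k]$.

\paragraph{Recent work.}
Chen~\citep{Chen26} proved that the ratio $k/(2k-1)$ of~\citep{ITY16} is optimal for unconstrained monotone maximization with value queries. The non-monotone ratios of~\citep{HWZ} have been improved in~\citep{Agg26,WWY26,CGJY26}. These works concern the cost of finding a good labeling. Our bounds concern the exact optimum and involve no computational restriction.

\section{Preliminaries}
\label{sec:pre}

This section states the problem, records the upper bounds, and introduces the instances used for the lower bounds. A \emph{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(A\mid C)=h(A\cup C)-h(C)$ and omit braces around single elements. For a polymatroid, $h(A\mid C)$ is nonnegative and nonincreasing in $C$.

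\paragraph{Distortion.}
We use the notion of approximation from~\citep{DFFP}.

\begin{definition}[\textbf{Distortion}]
\label{def:dist}
For a set function $g\geq0$, let $\dist(g)$ be the infimum of all $D\geq1$ such that some submodular $h$ satisfies $h(S)\leq g(S)\leq D\,h(S)$ for all $S$.
\end{definition}

\begin{problem}[\textbf{Distortion of label-optimized functions}]
Determine $D(n,k)$, the supremum of $\dist(g)$ over the label-optimized functions $g$ of monotone $k$-submodular functions on $n$ elements.
\end{problem}

The upper bounds follow from known arguments, which we recall in Appendix~\ref{app:upper}.

\begin{lemma}[\textbf{Upper bounds}]
\label{lmm:upper}
We have $D(n,k)\leq\min\{k,\sqrt n\}$. For a nonnegative $k$-submodular function that need not be monotone, $\dist(g)\leq k$ if $k\geq3$, and $\dist(g)\leq4$ if $k=2$.
\end{lemma}

\paragraph{Welfare functions and load systems.}
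For polymatroids $v_1,\ldots,v_k$, the function $f(\mathbf s)=\sum_jv_j(\{e:\mathbf s_e=j\})$ is monotone and $k$-submodular. Its label-optimized function is the optimal welfare, or \emph{convolution},
\[
(v_1\star\cdots\star v_k)(S)=\max_{S_1\uplus\cdots\uplus S_k=S}\ \sum_{j=1}^k v_j(S_j).
\]
A \emph{coverage function} is a nonnegative combination of functions $S\mapsto\mathbf 1[S\cap X\neq\emptyset]$.

\begin{definition}[\textbf{Load systems}]
A \emph{load system} with exponent $p\in(0,1)$ and $k$ labels consists of a finite set $E$ of elements, disjoint finite sets $U_1,\ldots,U_k$ of resources, and loads $a(e,u)\geq0$. For $S\subseteq E$, define
\[
v_j(S)=\sum_{u\in U_j}\Big(\sum_{e\in S}a(e,u)\Big)^p,\qquad g=v_1\star\cdots\star v_k,
\]
\[
G(S)=\max_{\mbx}\ \sum_{j=1}^k\sum_{u\in U_j}\Big(\sum_{e\in S}\mbx_{e,j}\,a(e,u)\Big)^p.
\]
The maximum is over \emph{fractional labelings} of $S$, that is, $\mbx\geq0$ with $\sum_j\mbx_{e,j}\leq1$ for every $e\in S$.
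\end{definition}

Clearly $g\leq G$. Fractional labelings form the domain of the multilinear extension in~\citep{HWZ}, but the objective defining $G$ is concave. Our lower bounds take the following form.

\begin{definition}[\textbf{Gap}]
A load system \emph{has gap $\gamma$} if there is a random set $B\subseteq E$ with $\EE[g(B)]>0$ such that every polymatroid $h\leq G$ satisfies $\EE[h(B)]\leq\EE[g(B)]/\gamma$.
\end{definition}

The next lemma is proved in Appendix~\ref{app:load}.

\begin{lemma}[\textbf{Properties of load systems}]
\label{lmm:load}
In a load system, every $v_j$ is a coverage function. If the system has gap $\gamma$, then $\dist(g)\geq\gamma$.
\end{lemma}

\section{Results for a fixed number of labels}
\label{sec:fixed}

In this section $k$ is fixed and the ground set may be arbitrarily large.

\begin{theorem}[\textbf{Main theorem I}]
\label{the:fixed}
For every $k\geq2$ and $\varepsilon>0$, there are coverage functions $v_1,\ldots,v_k$ with $\dist(v_1\star\cdots\star v_k)\geq k-\varepsilon$. Consequently, the supremum of $\dist(g)$ equals $k$
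\begin{itemize}
\item over monotone $k$-submodular functions, for every $k\geq2$;
\item over all nonnegative $k$-submodular functions, for every $k\geq3$.
\end{itemize}
\end{theorem}

We describe the instance in Section~\ref{sec:grid}, prove the main inequality in Section~\ref{sec:residual}, and derive the theorem in Section~\ref{sec:gridgap}.

\subsection{The grid system}
\label{sec:grid}

Fix integers $k,r\geq2$ and an exponent $p\in(0,1)$. Put $\kappa=k^{1-p}$ and $\eta=1/(2kr)$. Define integers $s_k<s_{k-1}<\cdots<s_0<t<N$ by
\[
s_k=\big\lceil(3k^2r^2)^{1/(1-p)}\big\rceil,\qquad s_{j-1}=s_j^{2r},\qquad t=k^2rs_0,\qquad N=2t.
\]
The set of \emph{positions} is $R=[k]\times[r]$, with rows $R_j=\{j\}\times[r]$. A \emph{transversal} consists of one position from each row. The \emph{grid system} is the load system with
\[
E=[N]^R,\qquad U_j=R_j\times[N],\qquad a\big(e,(z,c)\big)=\mathbf 1[e_z=c].
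\]
Thus an element $e$ has a \emph{symbol} $e_z$ at each position $z$. With label $j$, it loads the $r$ resources named by its symbols in row $j$.

For nonempty $W\subseteq R$, a \emph{$W$-sunflower} is a set of elements that agree at every position outside $W$ and have pairwise different symbols at every position in $W$.

\begin{claim}
\label{clm:values}
The grid system has the following properties.
\begin{enumerate}
\item $G(e)\leq kr$ for every element $e$.
\item $g(B)\geq r|B|$ for every $R_j$-sunflower $B$.
\item $G(A)\leq\kappa|A|+kr|A|^p$ for every transversal $T$ and every $T$-sunflower $A$.
\end{enumerate}
\end{claim}

\begin{proof}
One element loads at most $kr$ resources, each by at most $1$. This gives the first item. For the second, give label $j$ to all of $B$, so that $r|B|$ resources have load $1$.

For the third, fix a fractional labeling $\mbx$ of $A$. At most $kr$ resources at positions outside $T$ are loaded, each by at most $|A|$. A resource at a position in $T$ is loaded by at most one element of $A$. The resources of this kind loaded by $e$ contribute $\sum_j\mbx_{e,j}^p\leq k^{1-p}$, by concavity.
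\end{proof}

The group $\Gamma=\mathrm{Sym}([N])^R$ acts on $E$ by permuting the symbols at each position separately. It preserves $g$ and $G$. It is transitive on $E$, and also on the $W$-sunflowers of any given size.

\subsection{Residual values are almost submodular}
\label{sec:residual}

Throughout this subsection, $h\leq G$ is a $\Gamma$-invariant polymatroid on $E$. By Claim~\ref{clm:values} and subadditivity, $h(Y)\leq kr|Y|$ for all $Y$.

\begin{definition}[\textbf{Residual value}]
A set $Y\subseteq E$ \emph{avoids $e$ on $W$} if $y_z\neq e_z$ for all $y\in Y$ and $z\in W$. For an integer $s\geq1$, let
\[
\mu_s(W)=\min\big\{h(e\mid Y):\ |Y|\leq s,\ Y\text{ avoids }e\text{ on }W\big\}.
\]
\end{definition}

By transitivity, $\mu_s(W)$ does not depend on $e$. It is nondecreasing in $W$ and nonincreasing in $s$. Taking $Y=\{e\}$ gives $\mu_s(\emptyset)=0$.

\begin{lemma}[\textbf{Approximate submodularity}]
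\label{lmm:cross}
Let $s,s',L$ be positive integers, and suppose that $s''=Ls+s'$ is at most $N/2$. For all $W,W'\subseteq R$,
\[
\mu_{s''}(W\cup W')+\mu_{s''}(W\cap W')\leq\mu_s(W)+\mu_{s'}(W')+\frac{krs'}{L}.
\]
\end{lemma}

\begin{proof}
Fix $e$, and let $Y$ and $Y'$ attain $\mu_s(W)$ and $\mu_{s'}(W')$ for this $e$.

\emph{Making copies.} For each position $z$, let $V_z$ be the set of symbols that $Y'$ uses at $z$. Since $N\geq s'+L(s+1)$, we can choose disjoint blocks $V_{z,1},\ldots,V_{z,L}\subseteq[N]\setminus V_z$ of size $s+1$. For $l\in[L]$, choose $\pi_l\in\Gamma$ as follows. At each position $z$, it fixes $V_z$ pointwise and sends all other symbols used there by $Y\cup\{e\}$ into $V_{z,l}$. Put
\[
e^l=\pi_l(e),\qquad Y_l=\pi_l(Y),\qquad C_l=Y_1\cup\cdots\cup Y_l,\qquad C_0=\emptyset.
\]
We have $\pi_l(Y')=Y'$. Hence $Y_l$ avoids $e^l$ on $W$, the set $Y'$ avoids $e^l$ on $W'$, and
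\begin{equation}
\label{eq:copies}
h(e^l\mid Y_l)=\mu_s(W),\qquad h(e^l\mid Y')=\mu_{s'}(W').
\end{equation}

We claim that $Y_i$ avoids $e^l$ on $W\cup W'$ whenever $i\neq l$. Let $z\in W\cup W'$. If $e_z\notin V_z$, then $e^l_z\in V_{z,l}$, while $Y_i$ uses only symbols of $V_z\cup V_{z,i}$ at $z$. If $e_z\in V_z$, then $z\notin W'$, so $z\in W$. In this case $e^l_z=e_z=e^i_z$, and $Y_i$ avoids $e^i$ on $W$. This proves the claim.

It follows that $C_{l-1}$ avoids $e^l$ on $W\cup W'$, and that $C_l\cup Y'$ avoids $e^l$ on $W\cap W'$. Both sets have size at most $s''$, so
\begin{equation}
\label{eq:avoid}
\mu_{s''}(W\cup W')+\mu_{s''}(W\cap W')\leq h(e^l\mid C_{l-1})+h(e^l\mid C_l\cup Y').
\end{equation}

\emph{Choosing a copy.} The numbers $h(Y'\mid C_l)$, for $l=0,\ldots,L$, are nonincreasing and lie in $[0,krs']$. Hence some $l\in[L]$ satisfies
\[
\delta:=h(Y'\mid C_{l-1})-h(Y'\mid C_l)\leq krs'/L.
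\]
For any set $C$, expanding $h(Y'\cup e^l\mid C)$ in two orders gives
\[
h(e^l\mid C)-h(e^l\mid C\cup Y')=h(Y'\mid C)-h(Y'\mid C\cup e^l).
\]
Subtract this identity for $C=C_l$ from the identity for $C=C_{l-1}$, and use $h(Y'\mid C_l\cup e^l)\leq h(Y'\mid C_{l-1}\cup e^l)$. We obtain
\begin{align*}
h(e^l\mid C_{l-1})+h(e^l\mid C_l\cup Y')
&\leq h(e^l\mid C_l)+h(e^l\mid C_{l-1}\cup Y')+\delta\\
&\leq h(e^l\mid Y_l)+h(e^l\mid Y')+\delta\tag*{(by submodularity)}\\
&=\mu_s(W)+\mu_{s'}(W')+\delta.\tag*{(by Eq.~\eqref{eq:copies})}
\end{align*}
Together with Eq.~\eqref{eq:avoid}, this proves the lemma.
\end{proof}

We now run the argument for the function $\max_j|W\cap R_j|$, keeping track of the size parameter.

\begin{lemma}[\textbf{Rows have small residual value}]
\label{lmm:rows}
$\sum_{j=1}^k\mu_{s_0}(R_j)\leq(r+k)\kappa$.
\end{lemma}

\begin{proof}
For $0\leq j\leq k$, let $\alpha_j$ be the maximum of $\mu_{s_j}(T)$ over the sets $T$ consisting of one position from each of $R_1,\ldots,R_j$. Then $\alpha_0=0$, and $\alpha_j\leq\alpha_k$ by the two monotonicity properties of $\mu$.

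We first bound $\alpha_k$. Let $T$ be a transversal and let $A$ be a $T$-sunflower of size $s_k$. In any ordering of $A$, the predecessors of an element avoid it on $T$. Hence $s_k\,\mu_{s_k}(T)\leq h(A)\leq G(A)$. By Claim~\ref{clm:values} and the choice of $s_k$,
\begin{equation}
\label{eq:top}
\alpha_k\leq\kappa+kr\,s_k^{p-1}\leq\kappa+\eta.
\end{equation}

Next fix $j\in[k]$, and let $T$ attain $\alpha_{j-1}$. Write $R_j=\{z_1,\ldots,z_r\}$ and $W_i=T\cup\{z_1,\ldots,z_i\}$. Put $L=2k^2r^2s_j$ and $\sigma_i=s_j(L+1)^{i-1}$. Then $krs_j/L=\eta$. Since $L+1\leq s_j^2$, for $2\leq i\leq r$ we have
\[
L\sigma_{i-1}+s_j\leq\sigma_i\leq s_{j-1}\leq N/2.
\]
Apply Lemma~\ref{lmm:cross} to $W_{i-1}$ and $T\cup z_i$, with sizes $\sigma_{i-1}$ and $s_j$. Their union is $W_i$ and their intersection is $T$, so
\[
\mu_{\sigma_i}(W_i)+\alpha_{j-1}\leq\mu_{\sigma_{i-1}}(W_{i-1})+\alpha_j+\eta.
\]
Sum over $i=2,\ldots,r$. Using $\mu_{\sigma_1}(W_1)\leq\alpha_j$ and $\mu_{s_0}(R_j)\leq\mu_{\sigma_r}(W_r)$, we get
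\[
\mu_{s_0}(R_j)\leq r\alpha_j-(r-1)\alpha_{j-1}+(r-1)\eta.
\]
Summing over $j$ gives
\begin{align*}
\sum_{j=1}^k\mu_{s_0}(R_j)
&\leq r\alpha_k+\sum_{j=1}^{k-1}\alpha_j+k(r-1)\eta\\
&\leq(r+k-1)\kappa+(kr+r-1)\eta\tag*{(by Eq.~\eqref{eq:top})}\\
&\leq(r+k)\kappa.\tag*{(as $2kr\eta=1\leq\kappa$)}
\end{align*}
This is the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{the:fixed}: The gap of the grid system}
\label{sec:gridgap}

\begin{lemma}[\textbf{Gap of the grid system}]
\label{lmm:grid}
The grid system has gap $k^p\big/\big(1+\frac{k+1}{r}\big)$, and
\[
\log|E|=O\Big(\frac{kr\,(2r)^k\log(kr)}{1-p}\Big).
\]
\end{lemma}

\begin{proof}
The size bound follows from $|E|=(2k^2rs_0)^{kr}$ and $s_0=s_k^{(2r)^k}$.

Choose $j\in[k]$ uniformly, and let $B$ be a uniformly random $R_j$-sunflower of size $t$. By Claim~\ref{clm:values}, $g(B)\geq rt$. Let $h\leq G$ be a polymatroid. Averaging $h$ over $\Gamma$ gives a polymatroid that is still at most $G$ and has the same value of $\EE[h(B)]$. So we may assume that $h$ is $\Gamma$-invariant.

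Fix $j$ and $e$, and let $Y$ attain $\mu_{s_0}(R_j)$ for $e$. Since $N\geq s_0+t$, each position in $R_j$ has $t$ symbols that $Y$ does not use. With these symbols, form an $R_j$-sunflower $B_j$ of size $t$ that agrees with $e$ outside $R_j$. For $b\in B_j$, exchanging the symbols $e_z$ and $b_z$ at every $z\in R_j$ fixes $Y$ and sends $e$ to $b$. Hence $h(b\mid Y)=\mu_{s_0}(R_j)$, and
\[
h(B_j)\leq h(Y)+\sum_{b\in B_j}h(b\mid Y)\leq krs_0+t\,\mu_{s_0}(R_j)=t\Big(\frac1k+\mu_{s_0}(R_j)\Big).
\]
By invariance, all $R_j$-sunflowers of size $t$ have the same value under $h$. Lemma~\ref{lmm:rows} now gives
\[
\EE[h(B)]\leq\frac tk\big(1+(r+k)\kappa\big)\leq\frac{t\kappa}{k}(r+k+1)=k^{-p}\Big(1+\frac{k+1}{r}\Big)rt.\qedhere
\]
\end{proof}

As $p\to1$ and $r\to\infty$, this gap tends to $k$. Theorem~\ref{the:fixed} follows from Lemmas~\ref{lmm:grid}, \ref{lmm:load} and~\ref{lmm:upper}.

\section{Results for a growing number of labels}
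\label{sec:growing}

We now bound the distortion in terms of both $n$ and $k$.

\begin{theorem}[\textbf{Main theorem II}]
\label{the:growing}
There is an absolute constant $C$ such that the following hold for all $n\geq4$ and $k\geq2$.
\begin{itemize}
\item With $m=\min\{n,k^2\}$, we have $(m/4)^{0.01}\leq D(n,k)\leq m^{1/2}$.
\item If $\varepsilon\in(0,1]$ and $n\geq k^{C/\varepsilon^5}$, then $D(n,k)\geq\frac12k^{1-\varepsilon}$.
\item If $n\geq2^{C(\log_2k)^6}$, then $D(n,k)\geq k/4$.
\end{itemize}
Each lower bound is witnessed by a convolution of $k$ coverage functions.
\end{theorem}

\subsection{Products of load systems}

Take two load systems with the same exponent $p$, and mark the data of the second with primes. Their \emph{product} has elements $E\times E'$ and labels $[k]\times[k']$. The resources of label $(j,j')$ are $U_j\times U'_{j'}$, and the load of $(e,e')$ on $(u,u')$ is $a(e,u)\,a'(e',u')$. We write $g_\otimes$ and $G_\otimes$ for its two set functions.

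\begin{lemma}[\textbf{Values of product sets}]
\label{lmm:product}
For all $S\subseteq E$ and $S'\subseteq E'$,
\[
g(S)\,g'(S')\leq g_\otimes(S\times S')\leq G_\otimes(S\times S')\leq G(S)\,G'(S').
\]
\end{lemma}

\begin{proof}
We may assume that $S$ and $S'$ are nonempty. For the first inequality, take optimal labelings of $S$ and $S'$, and give $(e,e')$ the pair of their labels. The total load on $(u,u')$ is the product of the total loads on $u$ and $u'$, so the value is $g(S)g'(S')$.

For the last inequality, define for $\mathbf w\in\R_{\geq0}^S$
\[
\Psi(\mathbf w)=\max\Big\{\Big(\sum_j\sum_{u\in U_j}\Big(\sum_{e\in S}\mby_{e,j}\,a(e,u)\Big)^p\Big)^{1/p}:\ \mby\geq0,\ \sum_j\mby_{e,j}\leq\mathbf w_e\text{ for all }e\in S\Big\}.
\]
Then $\Psi(\mathbf 1)^p=G(S)$. Since $p<1$, the reverse Minkowski inequality shows that the objective is concave in $\mby$. So $\Psi$ is concave. It is also nonnegative and positively homogeneous.

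Let $\lambda$ be a supergradient of $\Psi$ at the interior point $\mathbf 1$, so that $\Psi(\mathbf w)\leq\Psi(\mathbf 1)+\langle\lambda,\mathbf w-\mathbf 1\rangle$. Taking $\mathbf w=\mathbf 0$ and $\mathbf w=2\cdot\mathbf 1$ gives $\sum_e\lambda_e=\Psi(\mathbf 1)$. Therefore $\Psi(\mathbf w)\leq\langle\lambda,\mathbf w\rangle$ for all $\mathbf w\geq0$, and in particular $\lambda\geq0$.

Let $\mbx$ be a fractional labeling of $S\times S'$. For $u'\in U'_{j'}$, put
\[
\mby^{u'}_{e,j}=\sum_{e'\in S'}\mbx_{(e,e'),(j,j')}\,a'(e',u'),\qquad\mathbf w^{u'}_e=\sum_j\mby^{u'}_{e,j}.
\]
For $u\in U_j$, the total load on $(u,u')$ is $\sum_e\mby^{u'}_{e,j}\,a(e,u)$. So the resources with second coordinate $u'$ contribute at most $\Psi(\mathbf w^{u'})^p\leq\langle\lambda,\mathbf w^{u'}\rangle^p$ to the value of $\mbx$. If $\Psi(\mathbf 1)=0$, then $\lambda=0$ and we are done. Otherwise
\[
\mbx'_{e',j'}=\sum_{e\in S}\frac{\lambda_e}{\Psi(\mathbf 1)}\sum_j\mbx_{(e,e'),(j,j')}
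\]
is a fractional labeling of $S'$, and
\[
\langle\lambda,\mathbf w^{u'}\rangle^p=G(S)\Big(\sum_{e'\in S'}\mbx'_{e',j'}\,a'(e',u')\Big)^p.
\]
Summing over $j'$ and $u'\in U'_{j'}$ bounds the value of $\mbx$ by $G(S)G'(S')$.
\end{proof}

\begin{lemma}[\textbf{Gaps multiply}]
\label{lmm:multiply}
If the two systems have gaps $\gamma$ and $\gamma'$, then their product has gap $\gamma\gamma'$.
\end{lemma}

\begin{proof}
Let $B$ and $B'$ be independent random sets witnessing the two gaps, and let $h\leq G_\otimes$ be a polymatroid. For fixed $S'$, the function $S\mapsto h(S\times S')$ is a polymatroid. By Lemma~\ref{lmm:product}, it is at most $G'(S')\cdot G$. If $G'(S')>0$, we divide by this number and apply the first gap, which gives
\[
h'(S'):=\EE[h(B\times S')]\leq\frac{\EE[g(B)]}{\gamma}\,G'(S').
\]
If $G'(S')=0$, both sides vanish. The function $h'$ is an average of polymatroids, hence a polymatroid. We rescale it and apply the second gap:
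\[
\EE[h(B\times B')]=\EE[h'(B')]\leq\frac{\EE[g(B)]\,\EE[g'(B')]}{\gamma\gamma'}\leq\frac{\EE[g_\otimes(B\times B')]}{\gamma\gamma'}.
\]
The last step uses Lemma~\ref{lmm:product} and independence, which also give $\EE[g_\otimes(B\times B')]>0$.
\end{proof}

\subsection{A system with four elements}

By Lemma~\ref{lmm:multiply}, any single system with gap above $1$ yields a polynomial lower bound. A small one gives an explicit exponent.

\begin{lemma}[\textbf{A small gap}]
\label{lmm:small}
There is a load system with four elements, two labels and gap $4^{0.01}$.
\end{lemma}

\begin{proof}
Let $p=1/2$, $E=\{1,2,3,4\}$, $U_1=\{u_1,u_2\}$ and $U_2=\{u_3\}$. The loads on $(u_1,u_2,u_3)$ are
\[
a(1,\cdot)=(4,4,4),\quad a(2,\cdot)=(1,1,1),\quad a(3,\cdot)=(20,0,0),\quad a(4,\cdot)=(0,20,0).
\]
Giving label $1$ to element $1$ and label $2$ to element $2$ shows that $g(\{1,2\})\geq2+2+1=5$. Giving label $2$ to elements $1,2$ and label $1$ to elements $3,4$ shows that $g(E)\geq2\sqrt{20}+\sqrt5=5\sqrt5$.

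Consider a fractional labeling $\mbx$ of $\{1,2,3\}$, and put $x=4\mbx_{1,1}+\mbx_{2,1}$. The total loads $(y_1,y_2,y_3)$ are at most $(20+x,\ x,\ 5-x)$, so $y_1+3y_2+4y_3\leq40$. By the Cauchy--Schwarz inequality,
\[
\sqrt{y_1}+\sqrt{y_2}+\sqrt{y_3}\leq\sqrt{\Big(1+\frac13+\frac14\Big)\cdot40}=\sqrt{190/3}.
\]
Thus $G(\{1,2,3\})\leq\sqrt{190/3}$, and the same holds for $\{1,2,4\}$ by symmetry. Every polymatroid $h\leq G$ therefore satisfies
\[
h(\{1,2\})+h(E)\leq h(\{1,2,3\})+h(\{1,2,4\})\leq2\sqrt{190/3}.
\]
Let $B$ be $\{1,2\}$ or $E$ with equal probability. This witnesses the gap, because
\[
\frac{5+5\sqrt5}{2\sqrt{190/3}}>\frac{16.18}{15.92}>1.016>4^{0.01}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{the:growing}: Tensor powers}

Adding labels with no resources does not change $g$. Adding elements with zero loads does not decrease $\dist(g)$, since an approximation can be restricted to the old elements. By Lemma~\ref{lmm:load}, it is therefore enough to find systems with the stated gaps, at most $n$ elements and at most $k$ labels.

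For the first item, the upper bound is Lemma~\ref{lmm:upper}. Put $\ell=\lfloor\log_4m\rfloor$ and take the $\ell$-fold product of the system in Lemma~\ref{lmm:small}. It has $4^\ell\leq n$ elements and $2^\ell\leq k$ labels. By Lemma~\ref{lmm:multiply}, it has gap $4^{0.01\ell}\geq(m/4)^{0.01}$.

For the second item, take the grid system with two labels, $r=\lceil6/\varepsilon\rceil$ and $p=1-1/r$. We have $1+3/r\leq\exp(3/r)\leq2^{5/r}$. So by Lemma~\ref{lmm:grid}, this system has gap $2^{1-6/r}\geq2^{1-\varepsilon}$. Its size satisfies $\log_2|E|=O(r^4\log r)$, which is at most $C/\varepsilon^5$ for an absolute constant $C$. Put $\ell=\lfloor\log_2k\rfloor$. The $\ell$-fold product has at most $k$ labels and $|E|^\ell\leq k^{C/\varepsilon^5}\le n$ elements. It has gap
\[
2^{\ell(1-\varepsilon)}\geq(k/2)^{1-\varepsilon}\geq\tfrac12k^{1-\varepsilon}.
\]
The third item is the second with $\varepsilon=1/\log_2k$. \qed

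\subsection{Application to gross substitutes}

We use two facts about gross substitutes valuations: they are submodular, and the convolution of two of them is again a gross substitutes valuation~\citep{LLN06,Mur96}.

\begin{corollary}[\textbf{Coverage is far from gross substitutes}]
\label{cor:gs}
For every $n\geq4$, there is a coverage function $v$ on $n$ goods such that every gross substitutes valuation $w$ with $w\leq v\leq\rho w$ has $\rho\geq(n/4)^{0.01}$. The same holds with gross substitutes replaced by any class of submodular functions that is closed under convolution.
\end{corollary}

\begin{proof}
Apply the first item of Theorem~\ref{the:growing} with $k=n$, and let $v_1,\ldots,v_k$ be the resulting coverage functions. Suppose that for every $j$, the class contains some $w_j$ with $w_j\leq v_j\leq\rho_jw_j$ and $\rho_j<(n/4)^{0.01}$. Then $h=w_1\star\cdots\star w_k$ is submodular, and
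\[
h\leq v_1\star\cdots\star v_k\leq\big(\max_j\rho_j\big)\,h.
\]
This contradicts the lower bound on the distortion.
\end{proof}

The valuation obtained here is a sum of at most $\sqrt n$ square roots of additive functions. A single such square root is within a factor $O(\log n)$ of a gross substitutes valuation~\citep[Theorem~1.3]{DFFP}. The polynomial gap is thus created by taking sums.

\section{Conclusions and future works}

Optimizing out the labels of a monotone $k$-submodular function can produce a set function that is a factor $k-\varepsilon$, or a factor polynomial in $n$, away from every submodular function. The constant ratios known under support constraints therefore cannot be explained by one submodular approximation of $g$. The method of~\citep{HWZ} avoids the loss because it selects the reduced function after optimizing over the constraint, and that function need not be accurate on every set.

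Two quantities remain undetermined. The exponent of $n$ lies between $0.01$ and $1/2$, and we have not optimized the system in Lemma~\ref{lmm:small}. For non-monotone functions with $k=2$, our results place the worst-case distortion only between $2$ and $4$.

\appendix

\section{Proof of Lemma~\ref{lmm:upper}: Upper bounds}
\label{app:upper}

\paragraph{Random labels.}
Let $\mbI$ be uniform in $[k]^n$ and put $h(S)=\EE[f_\mbI(S)]$. This is the multilinear extension of~\citep{HWZ}, evaluated where each element of $S$ takes each label with probability $1/k$. The function $h$ is submodular, and $h\leq g$.

Suppose that $f$ is monotone, and let $\mbI^\star$ be optimal for $S$. The set $S'=\{e\in S:\mbI_e=\mbI^\star_e\}$ contains each element of $S$ with probability $1/k$. By monotonicity and submodularity,
\[
f_\mbI(S)\geq f_{\mbI^\star}(S')\geq f(\mathbf 0)+\sum_{e\in S'}f_{\mbI^\star}\big(e\mid S\cap[e-1]\big).
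\]
Taking expectations gives $h(S)\geq f(\mathbf 0)+(g(S)-f(\mathbf 0))/k\geq g(S)/k$.

For general $f$, we use the following result~\citep[Theorem~10]{WZ16}. For a nonnegative $k$-submodular function, a uniformly random labeling of all elements has expected value at least $1/k$ of the maximum if $k\geq3$, and at least $1/4$ of the maximum if $k=2$. Applying it to the restriction of $f$ to each set $S$ gives the stated bounds.

\paragraph{Ellipsoids.}
We follow~\citep{GHIM09,BDFKNR12}. Let $f$ be monotone and put $g_0=g-f(\mathbf 0)$. Elements with $g_0(e)=0$ do not affect $g_0$, so we discard them. Each polymatroid $f_\mbI-f(\mathbf 0)$ is the maximum of the nonnegative additive functions given by its marginal values along all orderings. So there is a finite set $\mathcal A$ of nonnegative vectors with $g_0(S)=\max_{\mby\in\mathcal A}\langle\mby,\mathbf 1_S\rangle$.

Let $K$ be the convex hull of all vectors obtained from $\mathcal A$ by changing signs of coordinates. It is a centrally symmetric convex body, and $g_0(S)=\max_{\mby\in K}\langle\mby,\mathbf 1_S\rangle$. By John's theorem, its unique inscribed ellipsoid $\mathcal E$ of maximum volume satisfies $\mathcal E\subseteq K\subseteq\sqrt n\,\mathcal E$. By uniqueness, $\mathcal E$ is invariant under sign changes, so it is axis-parallel, with semi-axes $b_e$ say. Hence
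\[
h_0(S)=\max_{\mby\in\mathcal E}\langle\mby,\mathbf 1_S\rangle=\Big(\sum_{e\in S}b_e^2\Big)^{1/2}
\]
is submodular and satisfies $h_0\leq g_0\leq\sqrt n\,h_0$. The function $h_0+f(\mathbf 0)$ shows that $\dist(g)\leq\sqrt n$. \qed

\section{Proof of Lemma~\ref{lmm:load}: Properties of load systems}
\label{app:load}

\paragraph{Coverage.}
For $0<p<1$, a change of variables shows that there is a constant $c_p>0$ with
\[
y^p=c_p\int_0^\infty\big(1-\exp(-\theta y)\big)\,\theta^{-1-p}\,d\theta\qquad\text{for all }y\geq0.
\]
Fix a resource $u$. Let $X_\theta$ contain each element $e$ independently with probability $1-\exp(-\theta a(e,u))$. For $y=\sum_{e\in S}a(e,u)$, we have $1-\exp(-\theta y)=\Pr[S\cap X_\theta\neq\emptyset]$. Therefore
\[
\Big(\sum_{e\in S}a(e,u)\Big)^p=\sum_{X\neq\emptyset}w_X\,\mathbf 1[S\cap X\neq\emptyset],\qquad w_X=c_p\int_0^\infty\Pr[X_\theta=X]\,\theta^{-1-p}\,d\theta.
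\]
The weights are nonnegative, and taking $S=E$ shows that they are finite. Summing over $u\in U_j$ shows that $v_j$ is a coverage function.

\paragraph{Distortion.}
Let $h$ be submodular with $h\leq g\leq Dh$, and put $\bar h(S)=\min_{T\supseteq S}h(T)$. The function $\bar h$ is monotone. It is submodular, because minimizers $T$ and $T'$ for $S$ and $S'$ satisfy
\[
h(T)+h(T')\geq h(T\cup T')+h(T\cap T')\geq\bar h(S\cup S')+\bar h(S\cap S').
\]
Since $g$ is monotone, $g/D\leq\bar h\leq g\leq G$. In particular $\bar h(\emptyset)=0$, so $\bar h$ is a polymatroid. If $B$ witnesses the gap $\gamma$, then
\[
\EE[g(B)]/D\leq\EE[\bar h(B)]\leq\EE[g(B)]/\gamma,
\]
and hence $D\geq\gamma$. \qed

\end{document}
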